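\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Regret-optimal control with finite-rate predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear-quadratic control of time-varying systems with adversarial disturbances, and ask how many bits a controller must be told about the future in order to reach a given dynamic regret. Equivalently, we ask how large a class of causal policies must be for its best member in hindsight to approach the best sequence of control actions. For every system with $n$ states and $m$ inputs, every horizon $T$ and every regret level, we show that the answer is the value of an explicit convex program, up to an additive $O(n\log(mT))$. The regret-optimal controller of Goel and Hassibi is the zero-rate end of this tradeoff. The rest of the tradeoff is attained by an unstable $n$-dimensional filter whose initial state is the advice. For time-invariant systems we obtain a formula for the optimal rate and, under a minimality assumption, a data-rate theorem. Total dynamic regret can be made to vanish at every rate above $-\log|\det A_{cl}|$ and grows linearly at every rate below it, where $A_{cl}$ is the closed-loop matrix of the $H_2$-optimal controller.
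\end{abstract}

\section{Introduction}

An online controller pays a price for not knowing the future. \emph{Dynamic regret} measures this price by comparing the control actions $u$ with the best actions for the realized disturbance $w$:
\[
\Reg(w,u)=\cost(w,u)-\min_{u'}\cost(w,u').
\]
For linear dynamics and quadratic costs, \citet{gh} found the smallest constant $\gamma_{opt}$ for which a causal controller can guarantee regret at most $\gamma_{opt}^2\|w\|^2$. Any improvement on their guarantee has to be bought with information about the future. Such information is usually modeled as exact knowledge of the next few disturbances. That model does not say how much information a controller needs, since one exact real number carries infinitely many bits. It also does not say which features of the future are worth communicating.

The same question separates dynamic regret from \emph{policy regret}, in which the learner competes with a class $\Pi$ of causal policies \citep{agarwal,foster}. The two notions differ by exactly
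\[
\min_{\pi\in\Pi}\Reg(w,\pi(w)).
\]
Naming the best of $2^b$ policies in hindsight is the same as giving the controller $b$ bits of advice. So to know the value of $b$ bits is to know how close any class of that size can come to the dynamic benchmark.

The obvious use of advice is to run a good causal controller and quantize the correction that would make it optimal. For a fixed stable controller with linear regret, the rate this requires diverges as the target regret per step tends to zero. In this paper we show that such a scheme can be very wasteful. The controller eventually observes every disturbance exactly, and it can combine these observations with old advice to learn something new about the future. We determine the limit of this effect.

\subsection{Contributions of this paper}

Our main result determines the advice needed for every regret level in every linear time-varying system, up to an additive $O(n\log(mT))$ that does not depend on the system matrices or on the level (Theorem~\ref{thm:io}). The lower bound applies to all nonlinear and randomized controllers, and to any forecast whose mutual information with the disturbance is bounded.

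We then give the answer in state-space form (Theorem~\ref{thm:ss}). It is the value of a log-determinant program with $O(T)$ matrix inequalities of size $O(n+m)$. A nearly optimal policy class consists of a single linear controller started from different initial states.

For time-invariant systems the optimal rate is the value of one small convex program. Every larger rate is achieved by a forecaster that looks only $O(\log T)$ steps ahead (Theorem~\ref{thm:lti}). One consequence is that no class of $e^{o(T)}$ policies improves asymptotically on $\gamma_{opt}$, even when the policy is chosen in hindsight. At the other extreme, a \emph{finite} rate is enough for the total regret to tend to zero (Theorem~\ref{thm:threshold}). Under a minimality assumption the critical rate is
\[
R^*=\log\det(I+B_u^\top PB_u)-\log|\det A|,
\]
where $P$ solves the usual Riccati equation. This threshold is the same for bounded adversarial disturbances and for i.i.d.\ Gaussian ones.

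\subsection{Related work}

\noindent\textbf{Regret-optimal control and predictions.}
\citet{sabag} solved the infinite-horizon version of the problem of \citet{gh} by reducing it to a Nehari problem. Later work treats constraints \citep{didier} and finite-state systems \citep{polatov}. \citet{power} showed that the best state-feedback policy in hindsight has linear dynamic regret. The value of exact predictions is studied by \citet{gh}, \citet{yu} and \citet{liu}. In particular, \citet{yu} show that a window of length $\Theta(\log T)$ is necessary and sufficient for constant regret. These works do not limit the information that predictions carry.

\vspace{3mm}
\noindent\textbf{Control under information constraints.}
Data-rate theorems \citep{tatikonda,nair} and rate--cost tradeoffs \citep{tanaka,kostina,stkh,malik} concern a causal encoder that describes the \emph{past} to the controller. \citet{tanaka} and \citet{stkh} obtain log-determinant programs in that setting. Our controller already knows the past exactly. The closest control-theoretic work is that of \citet{martins}, who extend Bode's integral formula to a preview sent over a channel of finite capacity. Their bound concerns a log-sensitivity integral and does not determine the optimal regret.

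\vspace{3mm}
\noindent\textbf{Advice and source coding with feedforward.}
Our model is the advice model of online algorithms \citep{emek}. For stochastic sources, its counterpart is competitive prediction \citep{weissman}, also called source coding with feedforward. The general solution there is a multi-letter optimization of directed information \citep{venkat,naiss}. For a memoryless Gaussian source, \citet{pradhan} quantizes one linear functional of the source and decodes with an unstable recursion, dualizing the scheme of \citet{sk}. Our filter extends that idea; unstable filters play a similar role in feedback communication \citep{elia,kim}. Our lower bound uses a Gaussian maximum-entropy argument in the manner of \citet{cover}, and our construction uses orthogonal realizations of time-varying systems \citep{dewilde}. To our knowledge, the minimax formula, its state-space solution and the threshold for dynamic regret are new.

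\section{Preliminaries}

The state $x_t\in\R^n$, control $u_t\in\R^m$ and disturbance $w_t\in\R^p$ satisfy
\[
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad x_0=0,
\]
for $t=0,\dots,T-1$. The cost is
\[
\cost(w,u)=x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\left(x_t^\top Q_tx_t+\|u_t\|^2\right),\qquad Q_t\succeq0 .
\]
Other positive definite control costs reduce to this one by rescaling $u_t$. All matrices are known. A \emph{causal policy} chooses $u_t$ as a measurable function of $w_0,\dots,w_t$, and a \emph{causal matrix} is a block lower-triangular one. We write $\|\cdot\|$ for the Euclidean and operator norms and $\sigma_i$ for singular values. A \emph{contraction} is a matrix of norm at most one. Logarithms are natural, so information is measured in nats, and $\log^+z=\max(\log z,0)$.

\subsection{The optimal noncausal controller}

Starting from $P_T=Q_T$, define
\begin{gather*}
H_t=I+B_{u,t}^\top P_{t+1}B_{u,t},\qquad
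\Phi_t=A_t^\top(I+P_{t+1}B_{u,t}B_{u,t}^\top)^{-1},\qquad
P_t=Q_t+\Phi_tP_{t+1}A_t,\\
\Gamma_t=\Phi_tP_{t+1}B_{w,t},\qquad C_t=H_t^{-1/2}B_{u,t}^\top .
\end{gather*}
Then $\Phi_t^\top$ is the closed-loop matrix of the $H_2$-optimal controller. We describe a control action by its deviation $v_t$ from the $H_2$-optimal action:
\begin{equation}\label{eq:uv}
u_t=-H_t^{-1}B_{u,t}^\top P_{t+1}(A_tx_t+B_{w,t}w_t)-H_t^{-1/2}v_t .
\end{equation}
Given $w_0,\dots,w_t$, the sequences $u_0,\dots,u_t$ and $v_0,\dots,v_t$ determine each other, so we may think of a policy as choosing $v$. Let $N$ be the strictly block upper-triangular matrix defined by
\begin{equation}\label{eq:N}
(Nw)_t=C_t\lambda_{t+1},\qquad \lambda_t=\Phi_t\lambda_{t+1}+\Gamma_tw_t,\qquad \lambda_T=0 .
\end{equation}

\begin{lemma}[\citealp{power,foster}]\label{lem:regret}
For all $w$ and $u$, $\Reg(w,u)=\|Nw-v\|^2$.
\end{lemma}

\begin{proof}
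Backward induction shows that the offline cost-to-go is $V_t(x)=x^\top P_tx+2\lambda_t^\top x+\text{const}$. As a function of $u_t$, the expression $x_t^\top Q_tx_t+\|u_t\|^2+V_{t+1}(x_{t+1})-V_t(x_t)$ is a quadratic with leading matrix $H_t$. Its minimum is zero and is attained at $v_t=C_t\lambda_{t+1}$. It therefore equals $\|C_t\lambda_{t+1}-v_t\|^2$. Now sum over $t$.
\end{proof}

\subsection{Regret-optimal control}

By Lemma~\ref{lem:regret}, designing a linear controller with small regret amounts to approximating $N$ by a causal matrix. For a block matrix $M$, let $M_{<t,\ge t}$ be the corner formed by the block rows before $t$ and the block columns from $t$ on.

\begin{theorem}[\citealp{arveson}]\label{thm:arveson}
For every matrix $M$ with $T\times T$ blocks,
\[
\min_{K\ \mathrm{causal}}\|M-K\|=\max_t\|M_{<t,\ge t}\| .
\]
\end{theorem}

The corners of $N$ factor as $N_{<t,\ge t}=O_tG_t$. Here $G_t$ maps $(w_t,\dots,w_{T-1})$ to $\lambda_t$, the matrix $O_0$ is empty, and $O_{t+1}$ is $O_t\Phi_t$ stacked on top of $C_t$. The Gramians $Z_t=O_t^\top O_t$ and $W_t=G_tG_t^\top$ satisfy
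\[
Z_{t+1}=\Phi_t^\top Z_t\Phi_t+C_t^\top C_t,\quad Z_0=0,\qquad\quad
W_t=\Phi_tW_{t+1}\Phi_t^\top+\Gamma_t\Gamma_t^\top,\quad W_T=0 .
\]
In this notation the optimal level without advice is $\gamma_{opt}=\max_t\|Z_t^{1/2}W_t^{1/2}\|$.

\subsection{Regret-optimal control with advice}

\begin{problem}[Regret-optimal control with advice]\label{prob}
Given $\gamma>0$, find a smallest class $\Pi$ of causal policies such that
\[
\sup_{\|w\|\le1}\ \min_{\pi\in\Pi}\Reg(w,\pi(w))\le\gamma^2 .
\]
\end{problem}

We write $\cB(\gamma)$ for the minimum of $\log|\Pi|$. By scaling, $\cB(\gamma)$ is also the advice needed for regret $\gamma^2r^2$ on disturbances of energy at most $r^2$.

For lower bounds we allow more. Suppose that $w$ is random. A controller with \emph{side information} $S$ chooses $u_t$ as a function of $S$ and $w_0,\dots,w_t$, where $S$ is any random variable jointly distributed with $w$. We charge it the mutual information $I(S;w)$. This covers noisy forecasts, internal randomness, and messages that arrive over time.

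\section{The regret-optimal controller with advice}

Fix a causal linear controller $v=Kw$. The correction it lacks, $(N-K)w$, ranges over an ellipsoid with semi-axes $\sigma_i(N-K)$. Covering this ellipsoid by balls of radius $\gamma$ should cost about $\sum_i\log^+(\sigma_i(N-K)/\gamma)$ nats. This suggests the definition
\begin{equation}\label{eq:J}
\cJ(\gamma)=\inf_{K\ \mathrm{causal}}\ \sum_i\log^+\frac{\sigma_i(N-K)}{\gamma}.
\end{equation}
We show that this estimate is attainable, and that no scheme of any other form does appreciably better.

\begin{theorem}\label{thm:io}
The following hold for every system, every horizon and every $\gamma>0$.
\begin{enumerate}
\item[(a)] The optimal amount of advice satisfies
\[
\cJ(\gamma)-\log(mT+1)-\tfrac32\ \le\ \cB(\gamma)\ \le\ \cJ(\gamma)+n\log\bigl(1+2\sqrt{mT}\bigr)+\tfrac12 .
\]
\item[(b)] If $0\le b<\cJ(\gamma)$, there is a Gaussian disturbance with $\E\|w\|^2=1$ on which every controller with side information $I(S;w)\le b$ has expected regret greater than $\gamma^2$.
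\end{enumerate}
\end{theorem}

The objective in \eqref{eq:J} is not convex in $K$. The proof rests on a change of variables that makes it convex. We discount the error by a causal contraction $\Theta$, pay $-\log\det\Theta$, and ask that $\Theta N$ be within $\gamma$ of a causal matrix. An entropy argument shows that on a Gaussian disturbance, $b$ nats of side information are worth no more than a discount of price $b$. Convexity then lets us exchange the choice of discount with the choice of covariance. The details are in Appendix~\ref{app:io}.

We now turn to the state-space form. Consider the following program in symmetric matrices $X_t\in\R^{n\times n}$ with $X_0=0$, matrices $D_t\in\R^{m\times n}$, and symmetric positive definite matrices $\Theta_t\in\R^{m\times m}$:
\begin{subequations}\label{eq:prog}
\begin{align}
\text{minimize}\quad&-\sum_{t=0}^{T-1}\log\det\Theta_t\quad\text{subject to, for $t=0,\dots,T-1$,}\notag\\
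&X_{t+1}\succeq\Phi_t^\top X_t\Phi_t+D_t^\top D_t,\label{eq:c1}\\
&W_t^{1/2}X_tW_t^{1/2}\preceq\gamma^2I,\label{eq:c2}\\
&\mat{D_t&\Theta_t}^\top\mat{D_t&\Theta_t}\preceq\mat{C_t&I}^\top\mat{C_t&I}+\mat{\Phi_t^\top(Z_t-X_t)\Phi_t&0\\0&0}.\label{eq:c3}
\end{align}
\end{subequations}
Schur complements turn the constraints into linear matrix inequalities, so the program is convex. Redefining $X_t$ by equality in \eqref{eq:c1} can only decrease it, and this preserves the other constraints. We always assume that this has been done.

\begin{theorem}\label{thm:ss}
The program \eqref{eq:prog} attains its minimum, which equals $\cJ(\gamma)$. Fix an optimal solution. Then $Z_t\succeq X_t$, and with $L_t=(Z_t-X_t)^{1/2}$ there are orthogonal matrices $U_t$ such that
\begin{equation}\label{eq:U}
U_t=\mat{U_{11,t}&U_{12,t}\\U_{21,t}&U_{22,t}},\qquad
U_t\mat{L_t\Phi_t\\C_t}=\mat{L_{t+1}\\D_t},\qquad
|\det U_{11,t}|\ge\det\Theta_t ,
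\end{equation}
where $U_{11,t}$ is $n\times n$. Define $\hat N$ by $(\hat Nw)_t=D_t\lambda_{t+1}$. There is a causal $\hat K$ with $\|\hat N-\hat K\|\le\gamma$. Put $\hat v=\hat Kw$, and for $\xi_0\in\R^n$ consider the causal policy given by \eqref{eq:uv} and
\begin{equation}\label{eq:filter}
\xi_{t+1}=U_{11,t}^{-\top}\bigl(\xi_t-L_t\Gamma_tw_t-U_{21,t}^\top\hat v_t\bigr),\qquad
v_t=U_{12,t}^\top\xi_{t+1}+U_{22,t}^\top\hat v_t .
\end{equation}
Its regret on every disturbance is exactly
\begin{equation}\label{eq:identity}
\Reg(w,u)=\|(\hat N-\hat K)w\|^2+\|\xi_T\|^2-\|\xi_0\|^2 .
\end{equation}
For every $\delta>0$ there is a set of at most $e^{\cJ(\gamma)}(1+2\gamma/\delta)^n$ initial states such that, whenever $\|w\|\le1$, one of them gives regret at most $\gamma^2\|w\|^2+\delta^2$.
\end{theorem}

The proof is in Appendix~\ref{app:ss}. The matrix $\hat K$ solves an ordinary regret problem, without advice, in which $C_t$ is replaced by $D_t$. The filter \eqref{eq:filter} transfers its guarantee to the original problem, provided that $\xi_T$ is small. Each $U_{11,t}$ is a contraction, so errors in the filter state can only grow, and $\xi_0$ must be specified very precisely. This precision accounts for all of the advice.

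\vspace{2mm}
\emph{It is optimal, up to a logarithmic term, to send $n$ linear functionals of the disturbance and use them as the initial state of an unstable filter. The cost of the advice is the logarithm of the factor by which the filter expands volume.}
\vspace{2mm}

\subsection{Time-invariant systems and a data-rate theorem}\label{sec:lti}

Suppose now that the system and cost matrices are constant, that $(A,B_u)$ is stabilizable and that $Q\succ0$. Take $Q_T=P$, the stabilizing solution of the algebraic Riccati equation. Then $\Phi,\Gamma,C$ are constant and $\Phi$ has spectral radius less than one. Define $Z$, $W$ and $\gamma_\infty$ by
\[
Z=\Phi^\top Z\Phi+C^\top C,\qquad W=\Phi W\Phi^\top+\Gamma\Gamma^\top,\qquad \gamma_\infty=\|Z^{1/2}W^{1/2}\| ,
\]
so that $\gamma_{opt}\to\gamma_\infty$ as $T\to\infty$. Let $R(\gamma)$ be the minimum of $-\log\det\Theta$ over $(X,D,\Theta)$ subject to \eqref{eq:c1}--\eqref{eq:c3} with all time indices removed.

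Advice need not be sent all at once. Call a level $\gamma\ge0$ \emph{achievable online at rate $\rho$} if there is an integer $\ell$ such that, for every $T\ge2$, some scheme has the following properties. At time $t$ a forecaster sees the disturbances up to time $t+O(\log T)$. It sends $O(\log T)$ nats at time $0$, and one of at most $e^{\ell\rho}$ messages at each later multiple of $\ell$. The controller guarantees
\[
\Reg(w,u)\le\gamma^2\|w\|^2+1/T\qquad\text{whenever }\|w\|^2\le T .
\]
This includes all disturbances with $\|w_t\|\le1$.

\begin{theorem}\label{thm:lti}
For every $\gamma>0$ we have $\cB(\gamma)/T\to R(\gamma)$ as $T\to\infty$, and $R(\gamma)>0$ if and only if $\gamma<\gamma_\infty$. The level $\gamma$ is achievable online at every rate $\rho>R(\gamma)$.
\end{theorem}

For the next result we assume that $(\Phi,\Gamma)$ is controllable and $(C,\Phi)$ is observable. Since $\Gamma=\Phi PB_w$, this forces $\Phi$ to be invertible. The assumption holds, for example, if $(A,B_u)$ is controllable, $A$ is invertible and $B_w$ has rank $n$. Set
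\[
R^*=-\log|\det\Phi|=\log\det(I+B_u^\top PB_u)-\log|\det A| .
\]

\begin{theorem}[Data-rate theorem for dynamic regret]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] The level $\gamma=0$ is achievable online at every rate $\rho>R^*$.
\item[(b)] Let the $w_t$ be i.i.d.\ with finite variance and finite differential entropy, and let $0\le\rho<R^*$. There is a $c>0$ such that, for all large $T$, every controller with side information $I(S;w)\le\rho T$ has expected regret at least $cT$. For each fixed $h$, this remains true if the controller also sees $w_{t+1},\dots,w_{t+h}$ at time $t$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lti}. Taking $w_t$ uniform on the unit ball shows that (a) is sharp for bounded adversarial disturbances. The controller in (a) runs the backward recursion \eqref{eq:N} forwards:
\[
\hat\lambda_{t+1}=\Phi^{-1}(\hat\lambda_t-\Gamma w_t),\qquad v_t=C\hat\lambda_{t+1}.
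\]
If $\hat\lambda_0=\lambda_0$, it reproduces the optimal noncausal controller exactly. The advice serves only to keep this unstable recursion on course.

\subsection{Exact predictions and delay}

Theorems~\ref{thm:io} and~\ref{thm:ss} allow singular state costs and arbitrary time variation. They therefore apply to the augmented systems by which \citet{gh} treat predictions and delay. If the controller sees $h$ future disturbances exactly, we append $w_t,\dots,w_{t+h-1}$ to the state and start the system $h$ steps early, with no state cost or actuation during those steps. If actions take effect after $d$ steps, we append the last $d$ actions. The theorems then give the optimal advice in these settings, with $n$ replaced by $n+hp$ and $n+dm$ respectively.

\section{Examples}

\noindent\textbf{Scalar systems.}
Let $n=m=1$, $\phi=|\Phi|$ and $\kappa=\gamma/\gamma_\infty\in(0,1]$. Writing $D=kC$ gives $X=k^2Z$, so \eqref{eq:c2} says that $|k|\le\kappa$. Constraint \eqref{eq:c3} says that $\Theta\le1$ and
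\[
(1-k^2)(1-\Theta^2)\ge(1-\phi^2)(1-k\Theta)^2,
\]
that is, $|\Theta-k|\le\phi(1-k\Theta)$. The largest feasible $\Theta$ occurs at $k=\kappa$, and hence
\[
R(\gamma)=\log\frac{1+\kappa\phi}{\kappa+\phi}.
\]
If $\phi=0.9$, then $0.16$ bits per step remove all but $1/T$ of the regret. For comparison, quantizing white Gaussian noise at this rate removes only about a fifth of its energy.

\vspace{3mm}
\noindent\textbf{The inverted pendulum.}
The model in \citet{gh} has
\[
A=\mat{1&1\\1&0.9},\qquad B_u=\mat{0\\1},\qquad B_w=Q=I .
\]
Here $1+B_u^\top PB_u\approx6.44$ and $|\det A|=0.1$. The critical rate is about $\log_2 64.4\approx6.01$ bits per step.

\section{Conclusion}

We have determined the tradeoff between information about the future and dynamic regret in linear-quadratic control. It is given by a convex program and attained by one linear controller with a variable initial state. In minimal time-invariant systems it runs from the regret-optimal controller at rate zero to the optimal noncausal controller at the finite rate $R^*$.

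Our lower bounds hold for arbitrary forecasts, but our controllers assume an accurate forecaster and an error-free link. The optimal use of untrusted advice remains open. So does the case of nonquadratic costs or nonlinear dynamics, where we expect, but have not proved, that the positive Lyapunov exponents of the state--costate equations determine the threshold.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2019)]{agarwal}
N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. In \emph{ICML}, 2019.

\bibitem[Arveson(1975)]{arveson}
W.~Arveson. Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20(3), 1975.

\bibitem[Cover and Pombra(1989)]{cover}
T.~Cover and S.~Pombra. Gaussian feedback capacity. \emph{IEEE Trans. Inf. Theory}, 35(1), 1989.

\bibitem[Dewilde and van~der Veen(1998)]{dewilde}
P.~Dewilde and A.-J. van~der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.

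\bibitem[Didier and Zeilinger(2022)]{didier}
A.~Didier and M.~Zeilinger. Generalised regret optimal controller synthesis for constrained systems. arXiv:2211.08101, 2022.

\bibitem[Elia(2004)]{elia}
N.~Elia. When Bode meets Shannon: control-oriented feedback communication schemes. \emph{IEEE Trans. Autom. Control}, 49(9), 2004.

\bibitem[Emek et~al.(2011)]{emek}
Y.~Emek, P.~Fraigniaud, A.~Korman, and A.~Ros\'en. Online computation with advice. \emph{Theoret. Comput. Sci.}, 412(24), 2011.

\bibitem[Foster and Simchowitz(2020)]{foster}
D.~Foster and M.~Simchowitz. Logarithmic regret for adversarial online control. In \emph{ICML}, 2020.

\bibitem[Goel and Hassibi(2020a)]{power}
G.~Goel and B.~Hassibi. The power of linear controllers in LQR control. arXiv:2002.02574, 2020a.

\bibitem[Goel and Hassibi(2020b)]{gh}
G.~Goel and B.~Hassibi. Regret-optimal control in dynamic environments. arXiv:2010.10473, 2020b.

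\bibitem[Kim(2010)]{kim}
Y.-H. Kim. Feedback capacity of stationary Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 56(1), 2010.

\bibitem[Kostina and Hassibi(2016)]{kostina}
V.~Kostina and B.~Hassibi. Rate-cost tradeoffs in control. arXiv:1612.02126, 2016.

\bibitem[Liu and Seiler(2026)]{liu}
J.~Liu and P.~Seiler. Regret of $H_\infty$ preview controllers. arXiv:2602.01420, 2026.

\bibitem[Malik et~al.(2026)]{malik}
V.~Malik, V.~Kostina, and B.~Hassibi. Rate-cost trade-offs in H-infinity control with initial state uncertainty. arXiv:2609.21270, 2026.

\bibitem[Martins et~al.(2007)]{martins}
N.~Martins, M.~Dahleh, and J.~Doyle. Fundamental limitations of disturbance attenuation in the presence of side information. \emph{IEEE Trans. Autom. Control}, 52(1), 2007.

\bibitem[Nair and Evans(2004)]{nair}
G.~Nair and R.~Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43(2), 2004.

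\bibitem[Naiss and Permuter(2011)]{naiss}
I.~Naiss and H.~Permuter. Computable bounds for rate distortion with feed-forward for stationary and ergodic sources. arXiv:1106.0895, 2011.

\bibitem[Polatov and Sabag(2026)]{polatov}
Y.~Polatov and O.~Sabag. Regret-optimal control for finite-state systems. arXiv:2604.23760, 2026.

\bibitem[Posner(1975)]{posner}
E.~Posner. Random coding strategies for minimum entropy. \emph{IEEE Trans. Inf. Theory}, 21(4), 1975.

\bibitem[Pradhan(2004)]{pradhan}
S.~S. Pradhan. Source coding with feedforward: Gaussian sources. In \emph{ISIT}, 2004.

\bibitem[Sabag et~al.(2021a)]{sabag}
O.~Sabag, G.~Goel, S.~Lale, and B.~Hassibi. Regret-optimal full-information control. arXiv:2105.01244, 2021a.

\bibitem[Sabag et~al.(2021b)]{stkh}
O.~Sabag, P.~Tian, V.~Kostina, and B.~Hassibi. Reducing the LQG cost with minimal communication. arXiv:2109.12246, 2021b.

\bibitem[Schalkwijk and Kailath(1966)]{sk}
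J.~Schalkwijk and T.~Kailath. A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans. Inf. Theory}, 12(2), 1966.

\bibitem[Sion(1958)]{sion}
M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8(1), 1958.

\bibitem[Tanaka et~al.(2018)]{tanaka}
T.~Tanaka, P.~Mohajerin Esfahani, and S.~Mitter. LQG control with minimum directed information: semidefinite programming approach. \emph{IEEE Trans. Autom. Control}, 63(1), 2018.

\bibitem[Tatikonda and Mitter(2004)]{tatikonda}
S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Autom. Control}, 49(7), 2004.

\bibitem[Venkataramanan and Pradhan(2007)]{venkat}
R.~Venkataramanan and S.~S. Pradhan. Source coding with feed-forward: rate-distortion theorems and error exponents for a general source. \emph{IEEE Trans. Inf. Theory}, 53(6), 2007.

\bibitem[Weissman and Merhav(2003)]{weissman}
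T.~Weissman and N.~Merhav. On competitive prediction and its relation to rate-distortion theory. \emph{IEEE Trans. Inf. Theory}, 49(12), 2003.

\bibitem[Yu et~al.(2020)]{yu}
C.~Yu, G.~Shi, S.-J. Chung, Y.~Yue, and A.~Wierman. The power of predictions in online control. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{The optimal advice in input-output form}\label{app:io}

Throughout the appendices, $q=mT$ and $\alpha=\sqrt{1+1/q}$. Since $N-K$ has at most $q$ singular values and $q\log\alpha\le\frac12$,
\begin{equation}\label{eq:lip}
\cJ(\gamma)\le\cJ(\alpha\gamma)+\tfrac12 .
\end{equation}

Let $\cT$ be the set of causal $q\times q$ contractions whose diagonal blocks are symmetric positive definite. Every invertible contraction can be brought into $\cT$ by an orthogonal factor on the left: take a QL factorization, and then the polar decompositions of the diagonal blocks. For $b\ge0$, the set
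\[
\cT_b=\{\Theta\in\cT:\ \log\det\Theta\ge-b\}
\]
is compact. It is also convex, because $\log\det\Theta$ is the sum of the log-determinants of the diagonal blocks.

\begin{lemma}\label{lem:convex}
For every matrix $M$ with $q$ rows,
\begin{equation}\label{eq:hadamard}
\sum_i\log^+\frac{\sigma_i(M)}{\gamma}=\min\bigl\{-\log|\det\Theta|:\ \|\Theta\|\le1,\ \|\Theta M\|\le\gamma\bigr\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:Jconvex}
\cJ(\gamma)=\min\bigl\{-\log\det\Theta:\ \Theta\in\cT,\ \|\Theta N-K\|\le\gamma\text{ for some causal }K\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_q$ be an orthonormal basis of left singular vectors of $M$, with $\sigma_i=0$ beyond the rank. A feasible $\Theta$ has $\|\Theta p_i\|\le\min(1,\gamma/\sigma_i)$. Hadamard's inequality gives $|\det\Theta|\le\prod_i\min(1,\gamma/\sigma_i)$, and equality is attained by a feasible matrix that is diagonal in this basis. This proves \eqref{eq:hadamard}.

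An orthogonal factor on the left changes nothing in \eqref{eq:hadamard}, so we may restrict to $\Theta\in\cT$. For such $\Theta$, the map $K\mapsto\Theta K$ is a bijection of the causal matrices, which gives \eqref{eq:Jconvex}. The minimum is attained because each $\cT_b$ is compact and the distance from $\Theta N$ to the causal matrices is continuous in $\Theta$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $w\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. For every controller with side information $I(S;w)\le b$, there are $\Theta\in\cT_b$ and a causal $K$ such that
\[
\E\Reg(w,u)\ge\tr\bigl((\Theta N-K)\Sigma(\Theta N-K)^\top\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that the expected regret is finite, so $v$ is square integrable. We may also assume that $\E v=0$, since subtracting the mean does not increase $\E\|Nw-v\|^2$.

Arrange the variables in the order $w_0,v_0,w_1,v_1,\dots$. Let $\omega_t$ and $\nu_t$ be the errors of the linear least-squares estimates of $w_t$ and $v_t$ from all earlier variables in this order. These innovations are mutually uncorrelated. By induction on $t$,
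\[
w=F\omega+F'\nu,\qquad v=K_0w+F''\nu,
\]
where $K_0$ is causal and $F$ is causal with identity diagonal blocks. Put $M=N-K_0$ and $\Sigma'=F\Cov(\omega)F^\top$. Because $\omega$ and $\nu$ are uncorrelated,
\begin{equation}\label{eq:second}
\Sigma'\preceq\Sigma,\qquad \E\|Nw-v\|^2\ge\tr(M\Sigma'M^\top).
\end{equation}

The difference $w_t-\omega_t$ is a function of $(w_{<t},v_{<t})$, and hence of $(S,w_{<t})$. Write $\ent$ for differential entropy. Since Gaussians maximize entropy for a given covariance,
\begin{align*}
\tfrac12\log\det(2\pi e\Sigma)-b\le\ent(w\mid S)&=\sum_t\ent(\omega_t\mid S,w_{<t})\\
&\le\sum_t\tfrac12\log\det\bigl(2\pi e\Cov(\omega_t)\bigr)=\tfrac12\log\det(2\pi e\Sigma').
\end{align*}
Thus $\Lambda=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ has eigenvalues in $(0,1]$ and determinant at least $e^{-2b}$.

Regard $\Omega=M\Sigma M^\top$ and $\Omega'=M\Sigma'M^\top$ as positive definite operators on the range of $M$. Let $\Theta$ equal $(\Omega')^{1/2}\Omega^{-1/2}$ on this range and the identity on its orthogonal complement. Then
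\begin{equation}\label{eq:trace}
\tr(\Theta M\Sigma M^\top\Theta^\top)=\tr(M\Sigma'M^\top).
\end{equation}
On the range of $M$ we have $\Theta^\top\Theta=V\Lambda V^\top$, where $V=\Omega^{-1/2}M\Sigma^{1/2}$ satisfies $VV^\top=I$. So $\Theta$ is a contraction. By Cauchy interlacing, $\det(V\Lambda V^\top)$ is at least the product of the $\operatorname{rank}M$ smallest eigenvalues of $\Lambda$, and this product is at least $\det\Lambda$. Hence $|\det\Theta|\ge e^{-b}$.

An orthogonal factor on the left brings $\Theta$ into $\cT_b$ and preserves \eqref{eq:trace}. The lemma now follows from \eqref{eq:second}, with $K=\Theta K_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:io}(b)]
Let $g$ be the minimum of $\|\Theta N-K\|$ over $\Theta\in\cT_b$ and causal $K$. Since $b<\cJ(\gamma)$, equation \eqref{eq:Jconvex} gives $g>\gamma$. Consider
\[
f(\Sigma;\Theta,K)=\tr\bigl((\Theta N-K)\Sigma(\Theta N-K)^\top\bigr),
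\]
with $\Sigma$ in the compact convex set $\{\Sigma\succeq0:\tr\Sigma=1\}$. This function is continuous, linear in $\Sigma$, and jointly convex in $(\Theta,K)$, which ranges over a convex set. The minimax theorem \citep{sion} therefore gives
\[
\sup_\Sigma\inf_{\Theta,K}f=\inf_{\Theta,K}\sup_\Sigma f=g^2>\gamma^2 .
\]
Choose $\Sigma$ with $\inf_{\Theta,K}f>\gamma^2$. Replacing it by $(1-\epsilon)\Sigma+\epsilon I/(pT)$ for a small $\epsilon>0$ keeps this inequality and makes $\Sigma$ positive definite. Now apply Lemma~\ref{lem:gauss}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:io}(a)]
Let $\Pi$ be feasible in Problem~\ref{prob}, and put $b=\log|\Pi|+\log(q+1)+1$. Suppose that $b<\cJ(\alpha\gamma)$, and let $w$ be the Gaussian disturbance supplied by part (b) at level $\alpha\gamma$.

Put $j=\lceil q\|w\|^2\rceil$ and $r=\sqrt{j/q}$. Almost surely $j\ge1$ and $\|w/r\|\le1$. Let $\pi$ be the first policy in $\Pi$ whose regret on $w/r$ is at most $\gamma^2$. Given $S=(j,\pi)$, the controller $u=r\pi(w/r)$ is causal, and its expected regret is at most $\gamma^2\E r^2\le\alpha^2\gamma^2$.

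A positive integer random variable with mean at most $\mu$ has entropy at most $1+\log\mu$, by comparison with the geometric distribution. Since $\E j\le q+1$, we get $I(S;w)\le b$. This contradicts part (b). Therefore $b\ge\cJ(\alpha\gamma)\ge\cJ(\gamma)-\frac12$, by \eqref{eq:lip}.
\end{proof}

The upper bound in Theorem~\ref{thm:io}(a) is proved at the end of the next appendix.

\section{Proof of Theorem~\ref{thm:ss}}\label{app:ss}

We first prove two lemmas.

\begin{lemma}\label{lem:orth}
Let $Y\succeq0$ and $\Theta\succ0$, and suppose that
\[
\Delta=\mat{C&I}^\top\mat{C&I}+\mat{\Phi^\top Y\Phi&0\\0&0}-\mat{D&\Theta}^\top\mat{D&\Theta}\succeq0 .
\]
Then $Y_+=\Phi^\top Y\Phi+C^\top C-D^\top D$ is positive semidefinite, and there is an orthogonal matrix $U$ of size $n+m$ with
\[
U\mat{Y^{1/2}\Phi\\C}=\mat{Y_+^{1/2}\\D},\qquad|\det U_{11}|=|\det U_{22}|\ge\det\Theta .
\]
\end{lemma}

\begin{proof}
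The matrix $Y_+$ is the upper-left block of $\Delta$, so $Y_+\succeq0$. Put $\beta=(Y_+^{1/2})^\dagger\Delta_{12}$, where $\dagger$ denotes the pseudoinverse. Since $\Delta\succeq0$, we have $Y_+^{1/2}\beta=\Delta_{12}$ and $\beta^\top\beta\preceq\Delta_{22}$. It follows that $F_+^\top F_+\preceq F^\top F$, where
\[
F=\mat{Y^{1/2}\Phi&0\\C&I},\qquad F_+=\mat{Y_+^{1/2}&\beta\\D&\Theta}.
\]
Hence $F_+=VF$ for the contraction $V=F_+F^\dagger$. Comparing second block columns gives $V_{22}=\Theta$.

The first block columns of $F$ and $F_+$ have the same Gram matrix. So $V$ is isometric on the range of the first block column of $F$. In a singular value decomposition $V=\sum_is_ia_ib_i^\top$, this range is therefore orthogonal to every $b_i$ with $s_i<1$. We can change these $s_i$ without changing the action of $V$ on the range.

The determinant of $V_{22}$ is affine in each $s_i$, since $s_i$ multiplies a matrix of rank at most one. We can thus replace each $s_i<1$ in turn by $+1$ or $-1$ without decreasing $|\det V_{22}|$. The result is an orthogonal matrix $U$. Finally, $U_{11}^\top U_{11}=I-U_{21}^\top U_{21}$ and $U_{22}U_{22}^\top=I-U_{21}U_{21}^\top$ have the same determinant.
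\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Psi\in\R^{n\times n}$ have all singular values at least one. The ellipsoid $\{\Psi\xi:\|\xi\|\le r\}$ can be covered by at most $|\det\Psi|(1+2r/\delta)^n$ balls of radius $\delta$.
\end{lemma}

\begin{proof}
Center the balls at a maximal $\delta$-separated subset of the ellipsoid. The open balls of radius $\delta/2$ about these points are disjoint and lie in $\{\Psi\xi:\|\xi\|\le r+\delta/2\}$. Now compare volumes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
\emph{Step 1: a feasible point of value $\cJ(\gamma)$.}
Let $\Theta\in\cT$ attain the minimum in \eqref{eq:Jconvex}. Let $\Theta_t$ be its diagonal blocks and $\Theta^{(t)}$ its leading $t\times t$ block submatrix. By causality, we can define $D_t$ by
\[
\Theta^{(t+1)}O_{t+1}=\Theta^{(t+1)}\mat{O_t\Phi_t\\C_t}=\mat{\Theta^{(t)}O_t\Phi_t\\D_t}.
\]
Then $X_t=(\Theta^{(t)}O_t)^\top\Theta^{(t)}O_t$ satisfies \eqref{eq:c1} with equality. The corner $(\Theta N)_{<t,\ge t}=\Theta^{(t)}O_tG_t$ is also a corner of $\Theta N-K$. Its norm is therefore at most $\gamma$, which is \eqref{eq:c2}. For all $a\in\R^n$ and $e\in\R^m$,
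\[
\Theta^{(t+1)}\mat{O_t\Phi_ta\\C_ta+e}=\mat{\Theta^{(t)}O_t\Phi_ta\\D_ta+\Theta_te}.
\]
Since $\Theta^{(t+1)}$ is a contraction, comparing squared norms gives \eqref{eq:c3}.

\emph{Step 2: the controller.}
Take any feasible point with equality in \eqref{eq:c1}. The matrices $Y_t=Z_t-X_t$ satisfy $Y_0=0$ and
\[
Y_{t+1}=\Phi_t^\top Y_t\Phi_t+C_t^\top C_t-D_t^\top D_t .
\]
Applying Lemma~\ref{lem:orth} inductively gives $Y_t\succeq0$ and orthogonal matrices $U_t$ satisfying \eqref{eq:U}. The corners of $\hat N$ have norms $\|X_t^{1/2}W_t^{1/2}\|\le\gamma$, so Theorem~\ref{thm:arveson} supplies $\hat K$.

Equations \eqref{eq:filter}, and equations \eqref{eq:N} and \eqref{eq:U}, give respectively
\[
U_t\mat{\xi_t-L_t\Gamma_tw_t\\v_t}=\mat{\xi_{t+1}\\\hat v_t},\qquad
U_t\mat{L_t\lambda_t-L_t\Gamma_tw_t\\(Nw)_t}=\mat{L_{t+1}\lambda_{t+1}\\(\hat Nw)_t}.
\]
Subtracting, with $s_t=L_t\lambda_t-\xi_t$, we obtain
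\begin{equation}\label{eq:lossless}
U_t\mat{s_t\\(Nw-v)_t}=\mat{s_{t+1}\\(\hat Nw-\hat v)_t}.
\end{equation}
Taking squared norms, summing over $t$ and using $\lambda_T=0$ gives
\begin{equation}\label{eq:energy}
\Reg(w,u)+\|L_0\lambda_0-\xi_0\|^2=\|(\hat N-\hat K)w\|^2+\|\xi_T\|^2 .
\end{equation}
Since $L_0=0$, this is \eqref{eq:identity}.

\emph{Step 3: no feasible point has value below $\cJ(\gamma)$.}
With $\xi_0=0$, the controller of Step~2 is $v=Kw$ for a causal matrix $K$, and $s_0=0$. By \eqref{eq:lossless}, $\hat N-\hat K=\tilde\Theta(N-K)$, where $\tilde\Theta$ is the input-output map of the system with realization $U_t$ and zero initial state. This map is a contraction because each $U_t$ is orthogonal. It is causal, with diagonal blocks $U_{22,t}$. Now \eqref{eq:hadamard} gives
\[
\cJ(\gamma)\le-\log|\det\tilde\Theta|\le-\sum_t\log\det\Theta_t .
\]
Together with Step~1, this shows that the program has minimum $\cJ(\gamma)$.

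\emph{Step 4: the advice.}
Fix an optimal solution and put $\Psi=U_{11,T-1}^{-\top}\cdots U_{11,0}^{-\top}$. Its singular values are at least one, and $|\det\Psi|\le e^{\cJ(\gamma)}$. For each $w$ there is a unique initial state $\xi_0^*$ that leads to $\xi_T=0$. It is linear in $w$, and any other initial state leads to $\xi_T=\Psi(\xi_0-\xi_0^*)$.

Regret is nonnegative, so \eqref{eq:identity} gives $\|\xi_0^*\|\le\gamma\|w\|$. By Lemma~\ref{lem:cover}, there is a set of at most $e^{\cJ(\gamma)}(1+2\gamma/\delta)^n$ initial states which contains, for each $\|w\|\le1$, one with $\|\xi_T\|\le\delta$. By \eqref{eq:identity}, its regret is at most $\gamma^2\|w\|^2+\delta^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:io}(a)]
Apply Theorem~\ref{thm:ss} at level $\gamma/\alpha$ with $\delta=\gamma/(\alpha\sqrt q)$. The resulting class has regret at most $\gamma^2$ on the unit ball. The logarithm of its size is at most $\cJ(\gamma/\alpha)+n\log(1+2\sqrt q)$, and $\cJ(\gamma/\alpha)\le\cJ(\gamma)+\frac12$ by \eqref{eq:lip}.
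\end{proof}

\section{Time-invariant systems}\label{app:lti}

Constants in this appendix may depend on everything except $T$, the realized disturbance and, in the lower bound, the controller.

\subsection{Proof of Theorem~\ref{thm:lti}}

\noindent\emph{The stationary program.}
The point $(X,D,\Theta)=(\epsilon^2Z,\epsilon C,\epsilon I)$ is feasible for small $\epsilon>0$. Because $\Phi$ is stable, we can again decrease $X$ until \eqref{eq:c1} is an equality. Then $X\succeq D^\top D$, and $Y=Z-X$ satisfies $Y=\Phi^\top Y\Phi+C^\top C-D^\top D$. The diagonal blocks of \eqref{eq:c3} give $Y\succeq0$ and $\Theta\preceq I$. All variables are thus bounded, so the minimum $R(\gamma)\ge0$ is attained.

If $R(\gamma)=0$, then $\Theta=I$ and \eqref{eq:c3} forces $D=C$. Hence $X=Z$, and \eqref{eq:c2} gives $\gamma\ge\gamma_\infty$. Conversely, $(Z,C,I)$ is feasible when $\gamma\ge\gamma_\infty$.

\vspace{2mm}
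\noindent\emph{Upper bound on the rate.}
Fix a stationary optimum and put $L=Y^{1/2}$. Lemma~\ref{lem:orth} gives a single orthogonal matrix $U$ that satisfies \eqref{eq:U} with $L_t=L$ and $D_t=D$, and has $|\det U_{11}|\ge e^{-R(\gamma)}$. The finite-horizon Gramians of $\hat N$ are at most $X$ and $W$. So for every $T$, Theorem~\ref{thm:arveson} gives a causal $\hat K$ with $\|\hat N-\hat K\|\le\gamma$.

The derivation of \eqref{eq:energy} is unchanged. It shows that the initial state leading to $\xi_T=0$ has regret at most $\gamma^2\|w\|^2$ and satisfies
\[
\|\xi_0^*\|\le\gamma\|w\|+\|L\lambda_0\|\le(\gamma+\gamma_\infty)\|w\| .
\]
Lemma~\ref{lem:cover} with $\delta=\gamma/\sqrt q$ gives $\cB(\alpha\gamma)\le TR(\gamma)+O(\log T)$. By Theorem~\ref{thm:io}(a) and \eqref{eq:lip}, $\cJ(\gamma)\le TR(\gamma)+O(\log T)$.

\vspace{2mm}
\noindent\emph{Lower bound on the rate.}
For each $T$, take an optimal solution of \eqref{eq:prog}. It satisfies $0\preceq X_t\preceq Z_t\preceq Z$, $D_t^\top D_t\preceq Z$ and $\Theta_t\preceq I$. Let $(\bar X,\bar D,\bar\Theta)$ be its average over $t=0,\dots,T-1$. The map $M\mapsto M^\top M$ is matrix convex, so the average satisfies the stationary form of \eqref{eq:c3}, as well as
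\[
\bar X+\frac{X_T}{T}\succeq\Phi^\top\bar X\Phi+\bar D^\top\bar D,\qquad
\|W^{1/2}\bar XW^{1/2}\|\le\gamma^2+\frac{\|Z\|}{T}\sum_t\|W-W_t\| .
\]
The last sum is bounded because $\Phi$ is stable. By concavity, $-\log\det\bar\Theta\le\cJ(\gamma)/T$.

Take a sequence of horizons along which $\cJ(\gamma)/T$ tends to its lower limit and the averages converge. The limit point is feasible for the stationary program, so $R(\gamma)\le\liminf\cJ(\gamma)/T$. Hence $\cJ(\gamma)/T\to R(\gamma)$, and Theorem~\ref{thm:io}(a) gives $\cB(\gamma)/T\to R(\gamma)$.

\vspace{2mm}
\noindent\emph{The online scheme.}
Use the stationary filter above, and suppose that $\|w\|^2\le T$. We first remove any modes on the unit circle. If $U_{11}z=\mu z$ with $|\mu|=1$, then orthogonality makes $(z,0)$ an eigenvector of both $U$ and $U^\top$. The real and imaginary parts of such vectors $z$ therefore span a subspace that is invariant under $U_{11}$ and $U_{11}^\top$ and is annihilated by $U_{12}^\top$. The component of $\xi_t$ in this subspace evolves separately and never affects $v$, so we delete it.

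What remains of the filter has the form $\xi_t=F\xi_{t+1}+f_t$. Here $F$ is a contraction with spectral radius less than one and $|\det F|\ge e^{-R(\gamma)}$. The vector $f_t$ is a projection of $L\Gamma w_t+U_{21}^\top\hat v_t$, so it depends causally on $w$. It has norm $O(\sqrt T)$, because $\|\hat K\|\le\gamma+\|\hat N\|=O(1)$. The trajectory ending at zero is
\[
\xi_t^*=\sum_{k=0}^{T-1-t}F^kf_{t+k},
\]
and its output $v^*$ satisfies $\|Nw-v^*\|\le\gamma\|w\|$.

Let $\delta=\epsilon T^{-2}$ for a small constant $\epsilon>0$. By truncating the sum after $O(\log T)$ terms, the forecaster computes $\xi_t^*$ to within $\delta$. It can also simulate the controller, so it knows the error $\xi_t-\xi_t^*$ to within $\delta$. At each multiple of $\ell$ it sends the codeword nearest to its estimate of the error, and the controller subtracts this codeword from $\xi_t$. If some codeword is within $\delta$ of the true error, the corrected error is at most $3\delta$.

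Start from $\xi_0=0$. The initial error is $O(\sqrt T)$, so a first codebook of size polynomial in $T$ suffices. Just before each later message, the error lies in $\{F^{-\ell}e:\|e\|\le3\delta\}$. By Lemma~\ref{lem:cover}, a codebook of size at most $7^ne^{\ell R(\gamma)}$ suffices. This is at most $e^{\ell\rho}$ once $\ell\ge n\log7/(\rho-R(\gamma))$.

The error never exceeds $3\delta\|F^{-1}\|^\ell$ after the first correction. Hence $\|v-v^*\|=O(\delta\sqrt T)$, and
\[
\Reg(w,u)\le\bigl(\gamma\|w\|+O(\delta\sqrt T)\bigr)^2\le\gamma^2\|w\|^2+O(\delta T).
\]
For small enough $\epsilon$, the last term is at most $1/T$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\noindent\emph{Part (a).}
Take $D=0$, $\hat K=0$ and $L=Z^{1/2}$, which is invertible by observability. Since $\Phi^\top Z\Phi+C^\top C=Z$, there is an orthogonal $U$ with
\[
U\mat{L\Phi\\C}=\mat{L\\0}.
\]
Multiplying by $U^\top$ gives $U_{11}^\top=L\Phi L^{-1}$ and $U_{12}^\top=CL^{-1}$. In particular, $|\det U_{11}|=e^{-R^*}$. Identity \eqref{eq:energy} holds with $\hat N=\hat K=0$. The online scheme above therefore applies with $\gamma=0$ and with $R^*$ in place of $R(\gamma)$. In the coordinates $\hat\lambda_t=L^{-1}\xi_t$, its filter is the recursion displayed in Section~\ref{sec:lti}.

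\vspace{2mm}
\noindent\emph{Part (b).}
Let $v_s$ be a function of $S$ and $w_0,\dots,w_{s+h}$, where $h\ge0$ is fixed. Extend $w$ to an infinite i.i.d.\ sequence and put
\[
\bar\lambda_t=\sum_{k\ge0}\Phi^k\Gamma w_{t+k}.
\]
The law of $(\bar\lambda_t,w_t)$ does not depend on $t$, and $\bar\lambda_t-\lambda_t=\Phi^{T-t}\bar\lambda_T$.

We first check that $\ent(\bar\lambda_0)$ is finite. It is bounded above because the variance is finite. By controllability, $\sum_{k<n}\Phi^k\Gamma w_k$ is the image of $(w_0,\dots,w_{n-1})$ under a surjective linear map. Complete this map to an invertible one. The full image has finite entropy and the added coordinates have finite variance, so subadditivity shows that the partial sum has entropy greater than $-\infty$. Adding the independent remainder of the series cannot decrease the entropy.

Since $\bar\lambda_0=\Phi\bar\lambda_1+\Gamma w_0$ and $\bar\lambda_1$ is independent of $w_0$,
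\[
I(\bar\lambda_0;w_0)=\ent(\bar\lambda_0)-\ent(\Phi\bar\lambda_1)=-\log|\det\Phi|=R^* .
\]
Fix $\rho'\in(\rho,R^*)$. Mutual information is lower semicontinuous under weak convergence of the joint law \citep{posner}. Hence there is an $\eta>0$ such that, for every $t$ and every random vector $\zeta$,
\begin{equation}\label{eq:lsc}
\E\|\zeta-\bar\lambda_t\|^2\le\eta\quad\Longrightarrow\quad I(\zeta;w_t)\ge\rho' .
\end{equation}

Next we recover an estimate of $\lambda_t$ from the controller's past actions. For $s<t$, equation \eqref{eq:N} shows that $(Nw)_s$ equals $C\Phi^{t-s-1}\lambda_t$ plus a linear function of $w_{<t}$. Let $n+h\le t<T$, and stack these equations for $s=t-h-n,\dots,t-h-1$. The matrix multiplying $\lambda_t$ has a left inverse, because $(C,\Phi)$ is observable and $\Phi$ is invertible. Substitute $v_s$ for $(Nw)_s$ and apply this left inverse. We obtain a function $\zeta_t$ of $(S,w_{<t})$ with
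\[
\|\zeta_t-\lambda_t\|^2\le c_1\sum_{s=t-h-n}^{t-h-1}\|(Nw-v)_s\|^2 .
\]
Summing over $t$ and using the stability of $\Phi$,
\begin{equation}\label{eq:est}
\sum_{t=n+h}^{T-1}\E\|\zeta_t-\bar\lambda_t\|^2\le c_2\bigl(\E\Reg(w,u)+1\bigr).
\end{equation}

On the other hand, the chain rule, the independence of the $w_t$ and data processing give
\[
\rho T\ge I(S;w)=\sum_{t=0}^{T-1}I(S,w_{<t};w_t)\ge\sum_{t=n+h}^{T-1}I(\zeta_t;w_t).
\]
By \eqref{eq:lsc}, at most $\rho T/\rho'$ of the terms on the left of \eqref{eq:est} are at most $\eta$. Therefore
\[
c_2\bigl(\E\Reg(w,u)+1\bigr)\ge\eta\bigl((1-\rho/\rho')T-n-h\bigr),
\]
which proves the claim. \qed

\end{document}
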